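\documentclass[10pt,a4paper,abstract=true]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\NN}{\mathcal{NN}_{1,\infty}^{d}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\trace}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumption}[equation]{General Assumption}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem*{notation}{Notation}

\setkomafont{disposition}{\bfseries}
\KOMAoptions{DIV=12}

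\begin{document}

\title{A short proof that feedforward neural networks\\ approximate the optimal sampling measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Arandjelovi\'c, Rheinl\"ander and Shevchenko proved that the second moment of an importance sampling estimator is a finite and continuous function of the Cameron--Martin drift, that it attains its minimum, and that drifts generated by feedforward neural networks come arbitrarily close to this minimum.
We derive their theorem, under the same hypotheses, from the product rule for Gaussian exponentials.
With integer exponents the rule gives continuity.
With exponents $1/2$ it shows that every minimizing sequence is a Cauchy sequence.
No uniform integrability, coercivity estimate, weak compactness or differentiation of the functional is needed.
The same inequality shows that the optimal drift is unique and bounds the distance to it by the excess second moment.

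\smallskip\noindent Keywords: Cameron--Martin space, feedforward neural networks, importance sampling, parallelogram law, universal approximation

\smallskip\noindent Subjclass: 60G15, 65C05, 68T07, 91G60
\end{abstract}

\section{Introduction}\label{sec:intro}

The price of a path-dependent option is an expectation $\EE[F(X)]$, where $F$ is the payoff and the asset price $X$ is driven by a martingale $M$.
When this expectation is computed by simulation, the number of paths needed for a given accuracy is proportional to the variance of the quantity being averaged.
Importance sampling lowers this variance by giving $M$ a drift $h$ and compensating with the likelihood ratio.
If $Z_h$ is the density of the new sampling measure $\PP_h$, then one averages $F(X)Z_h^{-1}$ under $\PP_h$.
The mean is unchanged, and the second moment becomes
\[
V(h)=\EE\bigl[F^2(X)Z_h^{-1}\bigr].
\]

Arandjelovi\'c, Rheinl\"ander and Shevchenko \cite{ARS} minimize $V$ over drifts generated by feedforward neural networks, for continuous martingales $M$ with deterministic covariation.
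Their main result, \cite[Theorem~4.13]{ARS}, shows that nothing is lost by this restriction: $V$ is finite and continuous on the Cameron--Martin space $H$, it has a minimizer, and its minimum is a limit of values at network drifts.\footnote{Statement numbers and descriptions of proofs in \cite{ARS} refer to the arXiv version dated June 2023.}
This paper gives a short and elementary proof of that result.

\subsection{Outline of the paper and main results}

Section~\ref{sec:CM} sets up the space $H$ and the densities $Z_h$.
Section~\ref{sec:ffn} shows that shallow networks generate a dense subspace of $H$, by one argument for all the classes of activation functions used for such networks in \cite{ARS}.

Section~\ref{sec:IS} contains the main result.
Parts (a)--(d) of Theorem~\ref{thm:main} are \cite[Theorem~4.13]{ARS}, and part (e) is a by-product of the proof.
The argument has two steps.
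First, the even moments of $Z_g^{-1}-Z_h^{-1}$ are finite sums of explicit continuous functions of $g$ and $h$, which makes $V$ continuous.
Second, the Cauchy--Schwarz inequality gives $m\coloneqq\inf V>0$ and
\begin{equation}\label{eq:key}
\|g-h\|_H^2\le 4\log\frac{V(g)}{m}+4\log\frac{V(h)}{m},\qquad g,h\in H.
\end{equation}
A minimizing sequence of network drifts therefore converges, and its limit is the optimal drift.
Existence and approximation are thus obtained together.

Section~\ref{sec:conclusion} concludes, and the appendix contains all proofs.
They use no result of \cite{ARS}, no universal approximation theorem and no existence theorem from convex optimization.

\subsection{Related literature}

Drifts for path-dependent options that are optimal in a small-noise limit were studied in \cite{GHS,GR}.
The exact minimization of $V$ over an infinite-dimensional space of drifts was studied by Lemaire \& Pag\`es \cite{LP}, and the proof in \cite{ARS} builds on their Proposition~4.

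That proof is the closest earlier work.
It obtains the continuity of $h\mapsto Z_h^{-1}$ in $L^p$ from the Burkholder--Davis--Gundy inequality, de la Vall\'ee Poussin's criterion, Vitali's theorem and a criterion for $L^p$-convergence in terms of norms.
Here the binomial formula replaces these steps.
It then proves that $V$ is coercive by the reverse H\"older inequality, checks convexity, and invokes the existence theorem for convex functionals on reflexive spaces, which rests on weak compactness.
Here two applications of the Cauchy--Schwarz inequality replace these steps.

For a Gaussian vector in finite dimension, Jourdain \& Lelong \cite[Lemma~1.1]{JL} showed that $V$ is strongly convex and hence has a unique minimizer; see also \cite[Proposition~4.1]{LL}.
They compute the Hessian under the expectation, with a dominating function that depends on the dimension.
Inequality \eqref{eq:key} expresses the same phenomenon for $\log V$, without derivatives and in any dimension.
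Turning a midpoint inequality into the Cauchy property is the classical proof of the projection theorem in Hilbert space.
The product rule \eqref{eq:product} is classical as well (see \cite[Chapter~3]{Janson}), and its case of exponents $1/2$ is the usual computation of the Hellinger affinity of two Gaussian shifts.
Our contribution is the observation that these facts suffice for the whole theorem.

The results of Sections~\ref{sec:CM} and~\ref{sec:ffn} are proved to keep the paper self-contained, and we claim no new idea for them.
The space $\Lambda^2$ and its completeness go back to Jacod \cite[Chapitre~IV]{Jacod}.
The proof of Proposition~\ref{prop:dense} combines the duality argument of Cybenko \cite{Cybenko} and Hornik \cite{Hornik} with the device of Leshno, Lin, Pinkus \& Schocken \cite{LLPS}, who smooth the activation function and differentiate in the weight; see also \cite[Section~3]{Pinkus}.

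\begin{notation}
We write $|\cdot|$ for the Euclidean norm, $I_d$ for the identity matrix and $\lambda$ for Lebesgue measure.
The expectation $\EE$ and the $L^p$-norms $\|\cdot\|_p$ refer to $\PP$.
The vector stochastic integral of $f$ with respect to $M$ is denoted by $f^\top\bullet M$.
\end{notation}

\section{Drift adjustments in Cameron--Martin space}\label{sec:CM}

Fix $T=[0,u]$ with $0<u<\infty$, a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in T},\PP)$ with $\mathcal F=\mathcal F_u$, and a continuous local martingale $M$ in $\re^d$ that starts at zero.

\begin{assumption}
The covariation $[M]$ is deterministic.
\end{assumption}

Let $\mu$ be the finite Lebesgue--Stieltjes measure of $\trace[M]$.
Taking Radon--Nikod\'ym densities, we write $[M]_t=\int_{[0,t]}\pi\,\dd\mu$, where $\pi$ is Borel and each $\pi(t)$ is a symmetric positive semi-definite matrix of trace one.
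Its eigenvalues lie in $[0,1]$, so
\begin{equation}\label{eq:pi}
|\pi(t)x|^2\le x^\top\pi(t)x\le|x|^2,\qquad x\in\re^d.
\end{equation}

\begin{definition}
Let $\Lambda^2$ be the space of Borel functions $f\colon T\to\re^d$ with $\int_T f^\top\pi f\,\dd\mu<\infty$, taken modulo those for which this integral vanishes, with inner product $\langle f,g\rangle_{\Lambda^2}=\int_T f^\top\pi g\,\dd\mu$.
Put
\[
J(f)(t)=\int_{[0,t]}\pi f\,\dd\mu,\qquad H=J(\Lambda^2),\qquad H(D)=J(D)\quad\text{for }D\subset\Lambda^2.
\]
\end{definition}

By \eqref{eq:pi}, $\pi f$ is $\mu$-integrable.
A finite signed measure on $T$ is determined by its values on the intervals $[0,t]$.
Hence $J(f)=0$ if and only if $\pi f=0$ $\mu$-a.e., that is, if and only if $f=0$ in $\Lambda^2$.
We may therefore set $f_h=J^{-1}(h)$ and $\langle g,h\rangle_H=\langle f_g,f_h\rangle_{\Lambda^2}$.
Then $J$ is an isometry onto $H$, and $H(D)$ is dense in $H$ whenever $D$ is dense in $\Lambda^2$.

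The integral $f^\top\bullet M$ is a continuous local martingale that starts at zero, depends linearly on $f\in\Lambda^2$, and has quadratic variation $\int_{[0,\cdot]}f^\top\pi f\,\dd\mu$ (see \cite[Chapitre~IV]{Jacod}).
For $h\in H$, the terminal value of the Dol\'eans exponential of $f_h^\top\bullet M$ is
\[
Z_h=\exp\bigl(W(h)-\tfrac12\|h\|_H^2\bigr),\qquad\text{where } W(h)=(f_h^\top\bullet M)_u.
\]
Apart from the linearity of $W$, we need only the following two standard facts.

\begin{lemma}\label{lem:basic}
The space $H$ is complete, and $\EE[Z_h]=1$ for every $h\in H$.
\end{lemma}

\section{Approximation capabilities of shallow networks}\label{sec:ffn}

Theorem~\ref{thm:main}, like its original, concerns an arbitrary dense set $D\subset\Lambda^2$.
This section is needed only to see that $D$ may consist of neural networks.

\begin{definition}
For $\psi\colon\re\to\re$, let $\NN(\psi)$ be the vector space of all functions
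\[
T\ni t\mapsto c_0+\sum_{j=1}^{l}c_j\,\psi(a_jt+b_j),\qquad l\in\mathbb N,\quad a_j,b_j\in\re,\quad c_j\in\re^d.
\]
\end{definition}

\begin{proposition}\label{prop:dense}
Suppose that $\psi$ is not $\lambda$-a.e.\ equal to a polynomial, and that either
\begin{enumerate}[label=(\arabic*),itemsep=0.1em]
\item $\psi$ is Borel and locally bounded, or
\item $\psi$ is Lebesgue measurable and locally $\lambda$-essentially bounded, and $\mu\ll\lambda$.
\end{enumerate}
Then $\NN(\psi)$ is dense in $\Lambda^2$, where functions that agree $\mu$-a.e.\ are identified.
\end{proposition}

\begin{remark}
Since bounded polynomials are constant, this covers the activation functions of \cite[Propositions~3.4 and~3.5]{ARS}.
In the latter statement, which concerns bounded measurable $\psi$, ``nonconstant'' has to be read as ``not $\lambda$-a.e.\ constant''.
Indeed, if $M$ is a Brownian motion and $\psi$ is the indicator of $\{0\}$, then every network is $\mu$-a.e.\ constant.
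\end{remark}

\begin{remark}[Other architectures]
The choice $\psi=\tanh$ shows that $C(T;\re^d)$ is dense in $\Lambda^2$, and \eqref{eq:pi} gives $\|f\|_{\Lambda^2}^2\le\mu(T)\sup_T|f|^2$.
So every class of networks that is uniformly dense in $C(T;\re^d)$ is dense in $\Lambda^2$ as well.
\end{remark}

\section{Importance sampling with neural network drifts}\label{sec:IS}

Let $Y=F(X)$ be the payoff.
The dynamics of $X$ play no role, and $Y$ may be any real random variable on $(\Omega,\mathcal F)$.
By Lemma~\ref{lem:basic}, $\dd\PP_h=Z_h\,\dd\PP$ defines a probability measure.
For integrable $Y$, the estimator $YZ_h^{-1}$ has mean $\EE[Y]$ and variance $V(h)-\EE[Y]^2$ under $\PP_h$, where
\[
V(h)=\EE\bigl[Y^2Z_h^{-1}\bigr],\qquad h\in H.
\]

Because $W$ is linear, comparing exponents gives the product rule
\begin{equation}\label{eq:product}
Z_g^{a}Z_h^{b}=Z_{ag+bh}\exp\Bigl(\tfrac12\bigl(\|ag+bh\|_H^2-a\|g\|_H^2-b\|h\|_H^2\bigr)\Bigr)
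\end{equation}
almost surely, for all $g,h\in H$ and $a,b\in\re$.
Both of the following results come from this identity.

\begin{lemma}\label{lem:density}
For every $p\in[1,\infty)$, the maps $h\mapsto Z_h$ and $h\mapsto Z_h^{-1}$ are continuous from $H$ to $L^p(\PP)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $D$ be a dense subset of $\Lambda^2$, for instance $D=\NN(\psi)$ with $\psi$ as in Proposition~\ref{prop:dense}.
Suppose that $\PP(Y\ne0)>0$ and that $Y\in L^{2+\varepsilon}(\PP)$ for some $\varepsilon>0$.
Then:
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $0<V(h)<\infty$ for every $h\in H$;
\item $V$ is continuous on $H$;
\item $V$ attains its infimum over $H$ at some $h^*\in H$;
\item $V(h_n)\to V(h^*)$ for some sequence $(h_n)$ in $H(D)$;
\item $\|h-h^*\|_H^2\le4\log\bigl(V(h)/V(h^*)\bigr)$ for every $h\in H$.
In particular, the minimizer is unique, and every minimizing sequence $(h_n)$ satisfies $h_n\to h^*$ in $H$ and $Z_{h_n}^{\pm1}\to Z_{h^*}^{\pm1}$ in $L^p(\PP)$ for all $p\in[1,\infty)$.
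\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The approximation theorem of \cite{ARS} follows from the product rule \eqref{eq:product}, H\"older's inequality and the completeness of $H$.
The proof also shows that any training procedure which drives $V$ to its infimum makes the drifts and the sampling densities converge.

\subsection{Outlook on further research}

The proofs of Lemma~\ref{lem:density} and Theorem~\ref{thm:main} apply unchanged to any real Hilbert space $H$, any dense subset of it, and any linear map $W$ with $W(h)\sim\mathcal N(0,\|h\|_H^2)$.
They therefore cover Cameron--Martin shifts of the fractional and Volterra type processes proposed for future work in \cite{ARS}, once a dense class of drifts is given.
For random adapted drifts the exponential factor in \eqref{eq:product} becomes random, and our argument does not apply as it stands.

\appendix

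\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\sigma=\pi^{1/2}$, so that $\|f\|_{\Lambda^2}$ is the norm of $\sigma f$ in $L^2(\mu;\re^d)$.
The pseudoinverse $\sigma^+=\lim_{k\to\infty}(\pi+I_d/k)^{-1}\sigma$ is Borel, and $\sigma\sigma^+$ is the orthogonal projection onto the range of $\sigma$.
If $(f_n)$ is a Cauchy sequence in $\Lambda^2$, then $\sigma f_n$ converges in $L^2(\mu;\re^d)$ to some Borel function $v$.
For $f=\sigma^+v$ we have, pointwise,
\[
|\sigma(f-f_n)|=|\sigma\sigma^+(v-\sigma f_n)|\le|v-\sigma f_n|.
\]
So $f\in\Lambda^2$ and $f_n\to f$.
Thus $\Lambda^2$ is complete, and so is its isometric image $H$.

Let $N=f_h^\top\bullet M$ and $\theta\in\re$.
By It\^o's formula, $\exp(\mathrm i\theta N+\theta^2[N]/2)$ is a local martingale.
It is bounded because $[N]\le[N]_u=\|h\|_H^2$, so its terminal value has mean one.
This says that $W(h)\sim\mathcal N(0,\|h\|_H^2)$, whence $\EE[Z_h]=1$.
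\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Assume (1).
Networks are then bounded Borel functions and belong to $\Lambda^2$.
As $\Lambda^2$ is a Hilbert space, it suffices to show that every $f$ orthogonal to $\NN(\psi)$ is zero.
Fix a coordinate $i$ and consider the finite signed measure $\dd\nu=(\pi f)_i\,\dd\mu$.
Orthogonality gives $\int_T\psi(at+b)\,\nu(\dd t)=0$ for all $a,b\in\re$.
Multiply by $\varphi(b)$, where $\varphi\in C_c^\infty(\re)$, and integrate over $b$.
By Fubini's theorem,
\[
\int_T\int_\re\psi(x)\,\varphi(x-at)\,\dd x\,\nu(\dd t)=0,\qquad a\in\re.
\]
For $|a|\le1$, the integrand and each of its derivatives in $a$ are bounded and vanish outside a fixed compact set.
We may therefore differentiate $k\ge0$ times at $a=0$, which gives
\[
\int_\re\psi(x)\,\varphi^{(k)}(x)\,\dd x\cdot\int_T t^k\,\nu(\dd t)=0.
\]
For each $k$, the first factor is nonzero for some $\varphi$.
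Otherwise the $k$-th distributional derivative of $\psi$ would vanish, and $\psi$ would be $\lambda$-a.e.\ a polynomial.
Hence all moments of $\nu$ vanish, and $\nu=0$ by the Weierstrass approximation theorem.
Since $i$ was arbitrary, $\pi f=0$ $\mu$-a.e., so $f=0$ in $\Lambda^2$.

Under (2), change $\psi$ on a $\lambda$-null set so that it becomes Borel and locally bounded.
For $a\ne0$ this changes $t\mapsto\psi(at+b)$ only on a $\mu$-null set, and terms with $a=0$ are absorbed in $c_0$.
So the space of networks is unchanged up to $\mu$-null sets, and case (1) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Since $\EE[Z_{ag+bh}]=1$, the moment $\EE[Z_g^aZ_h^b]$ equals the exponential factor in \eqref{eq:product}.
It is therefore finite and continuous in $(g,h)$.
In particular, $Z_h^{\pm1}\in L^p(\PP)$.
For $s=\pm1$ and an even integer $q\ge p$,
\[
\|Z_g^s-Z_h^s\|_p^q\le\EE\bigl[(Z_g^s-Z_h^s)^q\bigr]=\sum_{j=0}^{q}(-1)^j\binom qj\,\EE\bigl[Z_g^{s(q-j)}Z_h^{sj}\bigr].
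\]
The right-hand side is continuous in $g$ and vanishes at $g=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $Y^2\in L^{1+\varepsilon/2}(\PP)$, H\"older's inequality shows that $U\mapsto\EE[Y^2U]$ is a bounded linear functional on $L^{1+2/\varepsilon}(\PP)$.
By Lemma~\ref{lem:density}, $V$ is thus finite and continuous.
By the Cauchy--Schwarz inequality,
\[
0<\EE[|Y|]^2\le\EE\bigl[Y^2Z_h^{-1}\bigr]\,\EE[Z_h]=V(h),\qquad h\in H.
\]
This proves (a) and (b), and shows that $m=\inf_HV$ is positive.

For $a=b=1/2$, the parallelogram law turns \eqref{eq:product} into $\sqrt{Z_gZ_h}=Z_{(g+h)/2}\,\mathrm e^{-\|g-h\|_H^2/8}$.
By the Cauchy--Schwarz inequality again,
\[
m\le V\Bigl(\frac{g+h}{2}\Bigr)=\mathrm e^{-\|g-h\|_H^2/8}\;\EE\biggl[\frac{Y^2}{\sqrt{Z_gZ_h}}\biggr]\le\mathrm e^{-\|g-h\|_H^2/8}\sqrt{V(g)V(h)}.
\]
Taking logarithms gives \eqref{eq:key}.

Since $V$ is continuous and $H(D)$ is dense, there are $h_n\in H(D)$ with $V(h_n)\to m$.
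By \eqref{eq:key}, $(h_n)$ is a Cauchy sequence.
It has a limit $h^*\in H$ by Lemma~\ref{lem:basic}, and $V(h^*)=m$ by continuity.
This proves (c) and (d).
Part (e) follows from \eqref{eq:key} with $g=h^*$ and Lemma~\ref{lem:density}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARS}
A.~Arandjelovi\'c, T.~Rheinl\"ander, and P.~V. Shevchenko, \emph{Importance sampling for option pricing with feedforward neural networks}, Finance Stoch. \textbf{29} (2025), 97--141; arXiv:2112.14247.

\bibitem{Cybenko}
G.~Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem{GHS}
P.~Glasserman, P.~Heidelberger, and P.~Shahabuddin, \emph{Asymptotically optimal importance sampling and stratification for pricing path-dependent options}, Math. Finance \textbf{9} (1999), 117--152.

\bibitem{GR}
P.~Guasoni and S.~Robertson, \emph{Optimal importance sampling with explicit formulas in continuous time}, Finance Stoch. \textbf{12} (2008), 1--19.

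\bibitem{Hornik}
K.~Hornik, \emph{Approximation capabilities of multilayer feedforward networks}, Neural Networks \textbf{4} (1991), 251--257.

\bibitem{Jacod}
J.~Jacod, \emph{Calcul stochastique et probl\`emes de martingales}, Lecture Notes in Mathematics, vol.~714, Springer, 1979.

\bibitem{Janson}
S.~Janson, \emph{Gaussian Hilbert spaces}, Cambridge Tracts in Mathematics, vol.~129, Cambridge University Press, 1997.

\bibitem{JL}
B.~Jourdain and J.~Lelong, \emph{Robust adaptive importance sampling for normal random vectors}, Ann. Appl. Probab. \textbf{19} (2009), 1687--1718.

\bibitem{LL}
B.~Lapeyre and J.~Lelong, \emph{A framework for adaptive Monte-Carlo procedures}, arXiv:1001.3551, 2010.

\bibitem{LP}
V.~Lemaire and G.~Pag\`es, \emph{Unconstrained recursive importance sampling}, Ann. Appl. Probab. \textbf{20} (2010), 1029--1067.

\bibitem{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

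\bibitem{Pinkus}
A.~Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer. \textbf{8} (1999), 143--195.

\end{thebibliography}

\end{document}
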